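# ON PSEUDOLINEAR QUADRATIC FRACTIONAL FUNCTIONS – THE FACTORIZATION APPROACH

Claude

*Autonomous unpublished manuscript*

*MSC:* 90 C 26, 90 C 32, 90 C 20

*Keywords:* Local pseudolinearity, quadratic fractional function, factorization of polynomials.

**Abstract:** Komlósi determined the form of a ratio of a quadratic and a nonconstant affine function from its local pseudolinearity at two or three points with different function values, according as the Hessian of the numerator has rank one or two. This note gives a short proof by comparing factorizations of quadratic polynomials. The Cambini–Carosi theorem follows. The same argument yields Komlósi's two-point theorem for a squared affine denominator with nonzero constant term, with a correction in one degenerate case.

## 1. Introduction

Pseudolinear objective functions allow much of linear programming to be carried over to fractional problems. The linear fractional case goes back to Martos [8]. The natural next question is which ratios with a quadratic numerator have the same property.

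**Definition 1.** A differentiable function $f$ is *pseudolinear* on an open convex set $X\subseteq R^n$ if, for $x,y\in X$,

$$\text{(PLIN)}\qquad f(x)\ne f(y)\ \text{ implies }\ \operatorname{sgn}\big(f(x)-f(y)\big)=\operatorname{sgn}\nabla f(y)^T(x-y).$$

For an affine denominator the question was answered by Cambini and Carosi [1]. Rapcsák [10] gave another proof, and Ujvári [11] a third, which he describes as shorter than the first and less involved than the second. Their statement assumes pseudolinearity on a whole domain. Komlósi [7, Th. 4 and 5] strengthened it by showing that a local assumption at two or three points suffices. This stronger theorem is the subject of the present note.

The proof in [7] passes through the implicit-function theorem, a block form of the Hessian, Haynsworth's inertia formula and a spectral decomposition. We replace all of these by two observations. Each of the given points produces a factorization of a quadratic polynomial, and the factors obtained at different points differ only by constants. Subtracting two factorizations gives identity (1) below, from which both cases of the theorem are read off. Beyond elementary calculus and linear algebra, only unique factorization of polynomials is needed. (This comparison of steps is with [7]. I know [11] from its abstract, and [1, 2, 10] from the account in [7].)

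Several underlying ideas are known. The level sets of pseudolinear functions are hyperplane sections; see Chew and Choo [4] and [6, Prop. 3]. Clearing the denominator at a fixed level is the reduction scheme of [7]. The use of three levels to make coefficients vanish occurs in [7, Prop. 9], whose global form is attributed there to [1]. In the background is the classical fact that a pencil of conics with four degenerate members has only degenerate members. Gharibyan [5] proves this by comparing coefficients, and Pereira and Yuzvinsky [9] study completely reducible members of general pencils. No result of these papers is used in the proofs.

## 2. Local analysis of pseudolinearity – the factorization approach

Throughout, $X\subseteq R^n$ is nonempty, open and convex, and polynomials have real coefficients. The three implications of [7, Def. 2] can be written as one equation.

**Definition 2.** A differentiable function $f$ is *locally pseudolinear* at $x_0\in X$ if, for all $x$ in some neighborhood of $x_0$,

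$$\text{(LPLIN)}\qquad \operatorname{sgn}\big(f(x)-f(x_0)\big)=\operatorname{sgn}\nabla f(x_0)^T(x-x_0).$$

Call $\lambda$ a *flat value* of $f$ if $f\equiv\lambda$ on a nonempty, relatively open part of some hyperplane. Both (LPLIN) and (PLIN) give $f(x)=f(x_0)$ whenever $x$ is near $x_0$ and $\nabla f(x_0)^T(x-x_0)=0$. Hence:

*If $f$ is locally pseudolinear at $x_0$, or pseudolinear on $X$, then $f(x_0)$ is a flat value.*

It is therefore enough to work with flat values.

**Lemma 1.** *Let $f=P/Q$, where $P,Q$ are polynomials of degree at most two and $Q$ has no zero in $X$. If $\lambda$ is a flat value of $f$, then $P-\lambda Q$ is a product of two affine functions.*

**Proof.** Choose affine coordinates $z_1,\dots,z_n$ in which the hyperplane is $z_1=0$. Write $P-\lambda Q=z_1v+r(z_2,\dots,z_n)$ with $v$ affine. The polynomial $r$ vanishes on a nonempty open part of the hyperplane, so $r=0$. $\Diamond$

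**Lemma 2.** *Let $q$ be a polynomial of degree two and $\ell$ an affine function, possibly constant. Suppose that $q-\lambda_i\ell$ is a product of two affine functions for $i=0,\dots,k$, and write $q-\lambda_0\ell=uv$ accordingly. Then $u,v$ are nonconstant, and there are $s_i,t_i\in R$ such that*

$$(\lambda_0-\lambda_i)\,\ell=t_iu+s_iv+s_it_i,\qquad i=1,\dots,k. \tag{1}$$

**Proof.** Let $q-\lambda_i\ell=u_iv_i$. The products $uv$ and $u_iv_i$ have the same nonzero quadratic part, that of $q$. So all four factors are nonconstant, and the linear parts of $u_i,v_i$ have the same product as those of $u,v$. By unique factorization, these linear parts agree up to order and scalar factors. After interchanging $u_i,v_i$ if necessary, and moving a scalar from one to the other, we have

$$q-\lambda_i\ell=(u+s_i)(v+t_i).$$

Subtract $q-\lambda_0\ell=uv$. $\Diamond$

## 3. Pseudolinearity of quadratic fractional functions

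### 3.1. The Cambini–Carosi Theorem

Let

$$f=\frac q\ell,\qquad q(x)=\tfrac12x^TAx+a^Tx+\alpha,\qquad \ell(x)=b^Tx+\beta, \tag{2}$$

where $A\neq0$ is symmetric, $b\ne0$, and $\ell>0$ on $X$.

Let $\lambda_0,\dots,\lambda_k$ be distinct flat values of $f$, where $k\ge 0$. Lemmas 1 and 2 give $q-\lambda_0\ell=uv$ and the identities (1). The constant vectors $\nabla u,\nabla v$ are nonzero, and

$$A=\nabla u\,\nabla v^T+\nabla v\,\nabla u^T .$$

Thus $\operatorname{rank}(A)=1$ if these vectors are parallel, and $\operatorname{rank}(A)=2$ otherwise. The two cases give the following theorems, which contain [7, Th. 4] and [7, Th. 5] respectively.

**Theorem 1.** *Let $f$ be given by* (2) *with $\operatorname{rank}(A)=1$. Suppose that $f$ has two distinct flat values, as it does when it is locally pseudolinear at two points with different function values. Then there are constants $\hat\alpha\ne0$, $\hat\beta$, $\hat\gamma$ such that*

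$$f(x)=\hat\alpha\,b^Tx+\hat\beta+\frac{\hat\gamma}{b^Tx+\beta}. \tag{3}$$

*Moreover, $f$ is locally pseudolinear at $x_0\in X$ if and only if $\nabla f(x_0)\neq0$, that is, if and only if*

$$\hat\gamma\ne\hat\alpha\,(b^Tx_0+\beta)^2. \tag{4}$$

**Proof.** Since $\nabla u$ and $\nabla v$ are parallel, (1) shows that the nonzero vector $b$ is parallel to both. Hence $u$ and $v$ are polynomials of degree one in $\ell$, and $q=\lambda_0\ell+uv$ is a polynomial of degree two in $\ell$. Division by $\ell$ gives (3).

For $x,y\in X$, formula (3) yields

$$f(x)-f(y)=\Big(\hat\alpha-\frac{\hat\gamma}{\ell(x)\ell(y)}\Big)b^T(x-y),\qquad \nabla f(y)=\Big(\hat\alpha-\frac{\hat\gamma}{\ell(y)^2}\Big)b. \tag{5}$$

So (4) is equivalent to $\nabla f(x_0)\ne0$. If it holds, the two parentheses in (5) have the same sign for $y=x_0$ and $x$ near $x_0$, which gives (LPLIN). If it fails, (LPLIN) would make $f$ constant near $x_0$. This is impossible, since by (5) the zeros of $\nabla f$ lie in a hyperplane. $\Diamond$

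**Theorem 2.** *Let $f$ be given by* (2) *with $\operatorname{rank}(A)=2$. Suppose that $f$ has three distinct flat values, as it does when it is locally pseudolinear at three points with different function values. Then $f$ is affine.*

**Proof.** Now $\nabla u,\nabla v$ are linearly independent, and hence so are the functions $u,v,1$. By (1), $\ell=\xi u+\eta v+\zeta$ for some constants $\xi,\eta,\zeta$. Put $\delta_i=\lambda_0-\lambda_i\neq0$ and compare coefficients in (1):

$$t_i=\delta_i\xi,\qquad s_i=\delta_i\eta,\qquad s_it_i=\delta_i\zeta\qquad(i=1,2).$$

It follows that $\zeta=\delta_1\xi\eta=\delta_2\xi\eta$. Since $\delta_1\ne\delta_2$, we get $\xi\eta=\zeta=0$. Thus $\ell$ is a nonzero multiple of $u$ or of $v$, and $f=\lambda_0+uv/\ell$ is affine. $\Diamond$

This completes the proof of the main result. The global theorem is a consequence of it.

**Corollary** (Cambini and Carosi [1])**.** *The function* (2) *is pseudolinear on $X=\{x:\ell(x)>0\}$ if and only if it is affine or has the form* (3) *with $\hat\alpha\hat\gamma<0$.*

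**Proof.** *Necessity.* Let $f$ be pseudolinear and not affine. It takes infinitely many values, all of them flat. So $\operatorname{rank}(A)$ is 1 or 2, and Theorems 1 and 2 give (3), with $\hat\gamma\ne0$. By (PLIN), a zero of $\nabla f$ would make $f$ constant. Hence (4) holds at every point of $X$. As $\ell$ takes all positive values, $\hat\alpha\hat\gamma<0$.

*Sufficiency.* The affine case is clear. If $\hat\alpha\hat\gamma<0$, both parentheses in (5) have the sign of $\hat\alpha$ for all $x,y\in X$, and (PLIN) follows. $\Diamond$

**Remark 1.** The numbers of points in Theorems 1 and 2 cannot be lowered. The function $(x_1^2-1)/x_2$ has $\operatorname{rank}(A)=1$ and is locally pseudolinear at $(1,1)$, but it is not of the form (3). The function

$$\frac{x_1x_2}{x_1+x_2+1}=-1+\frac{(x_1+1)(x_2+1)}{x_1+x_2+1}$$

has $\operatorname{rank}(A)=2$ and is locally pseudolinear at $(0,1)$ and $(-1,1)$, with values $0$ and $-1$, but it is not affine.

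**Remark 2.** The proof in [7] starts from the assertion [7, Th. 1] that, at a point of local pseudolinearity with $f'_{x_n}\ne0$, the Hessian has the form

$$\begin{bmatrix}\lambda rr^T&\mu r\\ \mu r^T&-(\lambda+2\mu)\end{bmatrix}.$$

This is too restrictive. For $x_2(1+x_1)$ at the origin it would require $\lambda r^2=0$, $\mu r=1$ and $\lambda+2\mu=0$, which are incompatible. The proofs above show that Theorems 4 and 5 of [7] are nevertheless true.

Factorization also gives a valid substitute. Let $f$ be any $C^2$ function that is locally pseudolinear at $x_0$, with $g=\nabla f(x_0)\ne0$ and $H=\nabla^2f(x_0)$. Since $f$ is locally constant on the tangent hyperplane, $h^THh=0$ whenever $g^Th=0$. As in Lemma 1, $g^Th$ divides $h^THh$, so

$$H=gw^T+wg^T\quad\text{for some } w\in R^n.$$

Either $H$ is a multiple of $gg^T$, or $g$ and $w$ are independent. In the latter case $H$ has inertia $(1,n-2,1)$, its range is spanned by $g$ and $Hg$, and $Hx=g$ forces $g^Tx=0$. These are the properties of the Hessian that [7] draws from its Theorems 2 and 3.

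### 3.2. The Carosi–Martein Theorem

Identity (1) also handles the class studied by Carosi and Martein [2],

$$f(x)=\frac{\frac12x^TBx+b^Tx+\beta}{L(x)^2},\qquad L(x)=c^Tx+\gamma, \tag{6}$$

where $B$ is symmetric and $L$ has no zero in $X$. We assume $\gamma\ne0$, as the formulas of [7, Th. 6] require. Following [7], we use the Charnes–Cooper substitution [3].

**Theorem 3.** *Let $f$ be given by* (6) *with $\gamma\neq0$, and put $a=b/\gamma-2\beta c/\gamma^2$. Suppose that $f$ has two distinct flat values, as it does when it is locally pseudolinear at two points with different function values. Then there are $\kappa\in R$ and $d\in R^n$ such that*

$$f(x)=\kappa\,\frac{(d^Tx)^2}{(c^Tx+\gamma)^2}+\frac{a^Tx}{c^Tx+\gamma}+\frac{\beta}{\gamma^2}. \tag{7}$$

*If $a\ne0$, one can take $d=a$.*

**Proof.** The map $y=x/L(x)$ takes $\{L\ne0\}$ onto $\{c^Ty\ne1\}$, with inverse $x=\gamma y/(1-c^Ty)$. Since $1/L(x)=(1-c^Ty)/\gamma$, any affine function of $x$ divided by $L(x)$ is an affine function of $y$. Substitution gives

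$$f(x)=\varphi(y)=\tfrac12y^TAy+a^Ty+\beta/\gamma^2$$

for some symmetric $A$. If $A=0$, take $\kappa=0$ and $d=a$.

Suppose that $A\ne0$, and let $\lambda_0\ne\lambda_1$ be flat values of $f$. Dividing the factorizations of Lemma 1 by $L^2$ shows that $\varphi-\lambda_0$ and $\varphi-\lambda_1$ are products of two affine functions of $y$. Lemma 2, with $q=\varphi$ and $\ell=1$, gives

$$\varphi=\lambda_0+uv,\qquad \lambda_0-\lambda_1=t_1u+s_1v+s_1t_1 .$$

Hence $(s_1,t_1)\ne(0,0)$ and $t_1\nabla u+s_1\nabla v=0$. Both gradients are therefore multiples of one vector $d$, and $\varphi(y)=\kappa(d^Ty)^2+\mu\,d^Ty+\nu$ for some constants $\kappa,\mu,\nu$. Comparing terms gives $\mu d=a$ and $\nu=\beta/\gamma^2$, which proves (7). If $a\ne0$, then $\mu\neq 0$, and we may replace $d$ by $a$ and $\kappa$ by $\kappa/\mu^2$. $\Diamond$

**Remark 3.** In [7, Th. 6] the conclusion is stated with $d=a$ in all cases. For $a=0$ this can fail. The function $x_1^2/(x_2+1)^2$ on $\{x_1>0,\ x_2>-1\}$ is the square of a positive linear fractional function, and it is locally pseudolinear with nonzero gradient at every point. Here $a=0$ and $\beta=0$, so (7) with $d=a$ would give $f\equiv0$.
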